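# DTA: Distributional Task Allocation with Ratio $1+\mathcal O(1/\ln^2 K)$ in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that splits $B$ tasks per round among $n$ workers with unknown random computation times would like to wait no longer than it would under the best fixed split. Over $K$ rounds, the ATA method of Maranjyan et al. comes within a factor $1+4\eta\ln B$ of this goal for sub-exponential times. Its authors suggest that a factor of one would cost computational efficiency. We quantify this trade-off.

Our method, DTA (Distributional Task Allocation), runs in time nearly linear in $K$ and needs no knowledge of the distributions. With finite means alone, it attains factor one with an instance-dependent additive term $\mathcal O(\ln K)$. With an explicit gap-free polylogarithmic additive term, it attains factor $1+\mathcal O(1/\ln^2K)$. Under the randomized Satisfiability Hypothesis, no polynomial-time method improves the exponent $2$. A variant of DTA also attains the best possible coefficient of $\ln K$.

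## 1 Introduction

We study the allocation problem of Maranjyan, Saad, Richtárik and Orabona (2025). A server runs an iterative method with $n$ workers, under three rules:

- Each round consists of $B$ interchangeable tasks, all assigned before the round starts.
- Task times are independent, and their unknown law depends on the worker.
- A round ends when the last worker has emptied its queue.

Let $\mathcal C_K$ be the expected duration of $K$ rounds, and let $\mathcal C_K^*$ be that of the best fixed allocation. The main theorem of Maranjyan et al. states that ATA satisfies

$$\mathcal C_K\le(1+4\eta\ln B)\,\mathcal C_K^*+\mathcal O(\ln K). \tag{1}$$

Here $\eta$ is the largest ratio of a worker's sub-exponential norm to its mean, and the additive term depends on the instance. The method must be given a bound on the norms. We ask how far each part of (1) can be improved by an efficient method.

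### 1.1 A Motivating Example: Means Are Not Enough

ATA minimizes the proxy loss $\max_i a_i\mu_i$, where worker $i$ has mean time $\mu_i$ and receives $a_i$ tasks. Take $B$ workers with $\mathrm{Exp}(1)$ times and $B$ workers with constant time $3/2$. The unique minimizer of the proxy gives one task to each exponential worker. Its expected duration is $\sum_{j\le B}1/j\ge\ln B$, whereas the constant workers finish in time $3/2$.

Every method with sublinear proxy regret therefore has $\liminf_K\mathcal C_K/\mathcal C_K^*\ge\frac23\ln B$ here. Removing the logarithm requires a different algorithm.

### 1.2 Contributions

We introduce DTA, which uses $\widetilde{\mathcal O}(BK+n^2B^3\sqrt K)$ operations in total. It replaces the factor in (1) by $1$ and the sub-exponential assumption by finiteness of the means. It also has a gap-free guarantee with factor $1+\mathcal O(1/\ln^2K)$, where the constant is independent of $n$, $B$ and $\eta$ (Theorem 4.2).

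We then prove two optimality results. We identify the smallest achievable coefficient of $\ln K$ on instances with a unique optimum, and we attain it (Theorem 6.2). We also show that, in gap-free guarantees for polynomial-time methods, factor $1$ is NP-hard and factor $1+(\ln K)^{-2-\theta}$ with $\theta>0$ contradicts the randomized Satisfiability Hypothesis (Theorem 6.4).

The results are theoretical. The numerical constants in the running time are very large, and we report no experiments.

## 2 Related Work

The best bound we know of for this problem is due to Begunov et al. (2026). They sharpen the proxy regret of ATA and obtain the factor $1+4\varphi\ln\min\{n,B\}$, where $\varphi\le\eta$, and $\varphi=\mathcal O(B^{-1/2})$ for a fixed set of workers. The example above applies to their method. We improve on their factor, and make no claim about proxy regret.

Optimism through stochastic dominance is due to Chen et al. (2016). It was developed by Agarwal et al. (2024), Zhuo and Nagarajan (2026), and Hu and Ghuge (2026). These works assume bounded outcomes or objectives and an offline oracle. With an exact oracle, their approach already yields factor one. DTA uses the same principle, handles unbounded times, and supplies an efficient oracle. For ordinary bandits, one-sided boundedness was exploited by Honda and Takemura (2015).

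For known distributions, Gupta et al. (2019) give a constant-factor approximation for a more general load balancing problem. Eppstein and Lueker (2001) select variables so as to minimize their expected maximum. They use additivity of log-probabilities and convexity, as we do, to solve the case of a fixed number of values. They leave the general case open, and our reduction shows that it is NP-hard. Liu (2026) gives an approximation scheme for such selection problems in time $n^{\mathrm{poly}(1/\varepsilon)}$. Efficient schemes for *maximizing* the expected maximum are due to Mehta et al. (2020) and Segev and Singla (2020).

Our oracle combines the enumeration of tangents, familiar from low-rank concave minimization (Goyal and Ravi, 2013), with the adaptive partitions of Birman and Solomjak (1967). The coefficient in Theorem 6.2 has the form found by Graves and Lai (1997). The design that attains it follows Lattimore and Szepesvári (2017) and Dong and Ma (2023), adapted here to unbounded nonparametric laws. Our hardness proof uses a reduction of subexponential size, in the spirit of Aaronson et al. (2014).

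## 3 Problem Setup

### 3.1 Task Allocation Protocol

Let $\mathcal A=\{a\in\mathbb Z_{\ge0}^n:\sum_ia_i=B\}$ and $b=\min\{n,B\}$. In round $k$, the learner picks $a_k\in\mathcal A$ and then observes all $B$ task times. If worker $i$ has law $\nu_i$, the expected duration of allocation $a$ is

$$f(a;\nu)=\mathbb E\Big[\max_{i\in[n]}\sum_{u=1}^{a_i}X_i^{(u)}\Big],\qquad X_i^{(u)}\sim\nu_i .$$

For the true laws, we write $f(a)$ and $f^*=\min_af(a)$.

### 3.2 Modeling Assumptions

**Assumption 3.1.** All task times are independent. Each $\nu_i$ is a law on $[0,\infty)$ with mean $0<\mu_i<\infty$.

Let $Q_i(t)=\mathbb P(X_i>t)$. Our explicit bounds involve the quantity

$$\rho=\max_i\frac1{\mu_i}\int_0^\infty\sqrt{Q_i(t)}\,dt\in[1,\infty],$$

which the algorithms do not need to know. If worker $i$ has sub-exponential norm $\alpha_i$, then $Q_i(\mu_i+t)\le2e^{-t/\alpha_i}$. Hence $\rho\le1+3\eta$ in the setting of (1).

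### 3.3 Objective of the Allocation Algorithm

We compare $\mathcal C_K=\sum_{k\le K}\mathbb E f(a_k)$ with $\mathcal C_K^*=Kf^*$, and call their difference the regret. The relative gap $\Delta$ is the largest number in $(0,1]$ such that every suboptimal $a$ has $f(a)\ge(1+\Delta)f^*$.

Running times count arithmetic operations, including rounding, square roots and logarithms. The bit complexity of DTA is also polynomial (Remark A.2).

## 4 Distributional Task Allocation

We first treat known distributions and then turn to learning.

### 4.1 Reduction to Separable Losses

Let $F_{i,j}$ be the distribution function of the sum of $j$ task times of worker $i$. Then

$$f(a)=\int_0^\infty(1-G_a(t))\,dt,\qquad G_a=\prod_iF_{i,a_i}.$$

For $g,w\in[0,1]$, with the convention $0\cdot\infty=0$, we have the tangent inequality

$$1-g\le 1-w+w\ln w+w\ln(1/g). \tag{2}$$

For $g=G_a(t)$, the last term is a sum over workers. Each function $w(t)$ therefore gives an upper bound on $f$ that dynamic programming minimizes exactly.

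The error in (2) is of second order, so it suffices to guess the optimal $G_a$ to accuracy $\sqrt\varepsilon$. Since $G_a$ is monotone, $2^{\mathcal O(1/\sqrt\varepsilon)}$ guesses are enough. We call the resulting routine Tangent Allocation Selection (TAS).

**Proposition 4.1** (Proof in Appendix A). *Given $\varepsilon\in(0,1]$ and laws $\nu_1,\dots,\nu_n$ on $[0,\infty)$ with $A$ atoms in total, TAS returns $a\in\mathcal A$ with $f(a;\nu)\le(1+\varepsilon)\min_{a'}f(a';\nu)$. It uses $\mathcal O\big((A+2^{\mathcal O(1/\sqrt\varepsilon)}nB^3)\ln(2B)\big)$ operations.*

### 4.2 Distributional Task Allocation Algorithm

Suppose worker $i$ has completed $K_{i,k}$ tasks before round $k$. Let $N_{i,k}$ be the largest power of two not exceeding $K_{i,k}$. Let $Z_{i,k}(t)$ count the values above $t$ among the worker's first $N_{i,k}$ times. Define

$$\underline Q_{i,k}(t)=\frac{\big(\lfloor\sqrt{Z_{i,k}(t)}\rfloor-r_k\big)_+^2}{N_{i,k}},\qquad r_k=1+\big\lceil\sqrt{3\ln(2nBk)}\,\big\rceil, \tag{3}$$

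with $\underline Q_{i,k}=0$ if $K_{i,k}=0$. This is the tail function of a law $\underline\nu_{i,k}$ on $[0,\infty)$ with at most $1+\sqrt{Bk}$ atoms.

> **Algorithm 1: DTA**
>
> **Input:** budget $B$ and a nonincreasing sequence $\varepsilon_k\in(0,1]$.
>
> For $k=1,2,\dots$:
> 1. Form the optimistic laws $\underline\nu_k$ from (3).
> 2. Let $a_k$ be the output of TAS on $\underline\nu_k$ with accuracy $\varepsilon_k/4$.
> 3. Play $a_k$ and record the task times.
>
> Steps 1 and 2 are recomputed only when $r_k$, $\varepsilon_k$ or some $N_{i,k}$ changes.

The default schedule is $\varepsilon_k=\min\{1,c_0/\lceil\log_2(2k)\rceil^2\}$. The numerical constant $c_0$ is large enough that the exponential factor in Proposition 4.1 is $\mathcal O(\sqrt k)$ in round $k$.

### 4.3 Upper Bound on the Total Computation Time

**Theorem 4.2** (Proof in Appendix B.2). *Under Assumption 3.1, DTA with the default schedule has the following properties.*

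*(a) With an instance-dependent constant,*
$$\mathcal C_K\le\mathcal C_K^*+\mathcal O(\ln K).$$

*(b) For a numerical constant $c$ and all $K\ge2$,*
$$\mathcal C_K\le\Big(1+\frac{c}{\ln^2K}\Big)\mathcal C_K^*+c\,B\rho^2\|\mu\|_1\ln^3(2nBK).$$

*(c) The first $K$ rounds use $\widetilde{\mathcal O}(BK+n^2B^3\sqrt K)$ operations.*

**Remark 4.3.** Part (a) has the form of (1), with a smaller factor and a weaker assumption. Its constant includes a term $e^{\mathcal O(1/\sqrt\Delta)}f^*$ that does not grow with $K$. Part (b) involves no gap, and it is the bound that Theorem 6.4 matches.

## 5 Distributional Task Allocation with Commitment

The variant DTA-Commit uses the horizon $K$ to optimize the coefficient of $\ln K$. Write

$$\mathrm{KL}_a(\nu,\nu')=\sum_ia_i\,\mathrm{KL}(\nu_i,\nu_i'),\qquad L=\lceil\ln K\rceil,\qquad d=\lceil\ln L\rceil.$$

The variant quantizes each observation $x$ to $\min\{d,\lfloor dx\rfloor/d\}$, which lies on a grid of $d^2+1$ points. Let $\mathcal M$ be the set of $n$-tuples of laws that give every grid point a positive multiple of $L^{-4}$.

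If $L\ge d^2+1$, every tuple $p$ of laws on the grid has a rounding $[p]\in\mathcal M$ with

$$[p]_i(x)\ge(1-L^{-3})\,p_i(x). \tag{4}$$

To obtain it, give $x$ the mass $(\lfloor(L^4-L)p_i(x)\rfloor+1)L^{-4}$ and put the remainder at $0$. Note that $\|[p]_i-p_i\|_1\le2L^{-3}$.

> **Algorithm 2: DTA-Commit**
>
> 1. Give each worker in turn all the tasks for $\lceil\sqrt L\rceil$ rounds. Let $\hat p\in\mathcal M$ be the rounded empirical laws, and let $\hat a$ be optimal for $\hat p$. Let $\mathcal M'$ consist of the $q\in\mathcal M$ for which $\hat a$ is not optimal.
> 2. By enumeration, find integers $0\le x_a\le L^{1.1}$ that minimize $\sum_ax_a\big(f(a;\hat p)-f(\hat a;\hat p)\big)$ subject to
> $$\sum_ax_a\mathrm{KL}_a(\hat p,q)\ge L+L^{0.9}\quad\text{for all }q\in\mathcal M'.$$
> Play each allocation $a$ for $x_a$ rounds.
> 3. If the data of step 2 are at least $K$ times as likely under $\hat p$ as under every $q\in\mathcal M'$, play $\hat a$ until round $K$. Otherwise run DTA from scratch.
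>
> Also switch to DTA if a step is undefined or infeasible, or if the computation exceeds $K$ operations.

The last rule preserves the running time in Theorem 4.2(c).

## 6 Theoretical Results

### 6.1 Guarantees for DTA

For $x,\gamma>0$, define

$$\omega_i(x)=\int_0^\infty\min\big\{Q_i(t),x\sqrt{Q_i(t)}\big\}\,dt,$$

$$W_K(\gamma)=3B\|\mu\|_1+\sum_{i=1}^n\sum_{s\ge1}\Big(\omega_i\big(10r_K/\sqrt s\big)-\frac{\gamma\mu_i}b\Big)_+ .$$

**Theorem 6.1** (Proof in Appendix B.1). *Let $k_\Delta=\#\{k:\varepsilon_k>\Delta/2\}$. Under Assumption 3.1, DTA satisfies*

$$\mathcal C_K\le\Big(1+\frac1K\sum_{k\le K}\varepsilon_k\Big)\mathcal C_K^*+2W_K(\varepsilon_K/4), \tag{5}$$

$$\mathcal C_K\le\mathcal C_K^*+k_\Delta f^*+4W_K(\Delta/8). \tag{6}$$

*Moreover, $W_K(\gamma)=\mathcal O(\ln K)$ for each fixed instance and $\gamma$, and*

$$W_K(\gamma)\le\|\mu\|_1\big(3B+100\,b\rho^2r_K^2/\gamma\big). \tag{7}$$

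**Proof sketch.** The optimistic laws are stochastically faster than the true ones. The loss in a round is therefore at most the error of TAS plus the deficits in mean of the assigned tasks. These deficits shrink as a worker is used, and the small ones are absorbed into the multiplicative factor.

### 6.2 Guarantees for DTA-Commit

Fix $n$ and $B$. Call a method, which may know $K$, *consistent* if its regret is at most $K^{o(1)}$ on every instance satisfying Assumption 3.1.

Suppose $\nu$ has a unique optimal allocation $a^*$. Let $\mathrm{Alt}(\nu)$ consist of the instances $\nu'$ satisfying Assumption 3.1 such that $\nu_i'=\nu_i$ on the support of $a^*$, every $\mathrm{KL}(\nu_i,\nu_i')$ is finite, and $a^*$ is not optimal for $\nu'$. Define

$$c^*(\nu)=\inf\Big\{\sum_{a\ne a^*}y_a(f(a)-f^*):\ y\ge0,\ \sum_{a\ne a^*}y_a\mathrm{KL}_a(\nu,\nu')\ge1\ \ \forall\nu'\in\mathrm{Alt}(\nu)\Big\}. \tag{8}$$

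**Theorem 6.2** (Proof in Appendix B.3). *DTA-Commit is consistent. If $\nu$ satisfies Assumption 3.1 and has a unique optimum, then $c^*(\nu)<\infty$ and DTA-Commit achieves*

$$\mathcal C_K=\mathcal C_K^*+(c^*(\nu)+o(1))\ln K.$$

*Every consistent method has $\liminf_K(\mathcal C_K-\mathcal C_K^*)/\ln K\ge c^*(\nu)$.*

### 6.3 Limits of Polynomial-Time Allocation

We use the randomized form of the Satisfiability Hypothesis of Stearns and Hunt (1990).

**Hypothesis 6.3.** For every $\zeta>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas of length $s$ in time $2^{\mathcal O(s^{1-\zeta})}$.

This hypothesis is compatible with the recently announced refutation of the Exponential Time Hypothesis; see Brunner et al. (2026). We assume neither ETH nor Gap-ETH.

**Theorem 6.4** (Proof in Appendix B.4). *Consider a randomized method that knows $n,B,K$ and runs in time polynomial in $n,B,K$ and the bit length of its observations. Suppose that for some integer $c\ge1$, all $K\ge2$, and all instances with task times in $[2,3]$, it satisfies*

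$$\mathcal C_K\le(1+\xi_K)\,\mathcal C_K^*+c\,(nB)^cK^{1-1/c}. \tag{9}$$

*(i) If $\xi_K\equiv0$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(ii) If $\xi_K=\mathcal O((\ln K)^{-2-\theta})$ for some $\theta>0$, then Hypothesis 6.3 is false.*

On these instances $\rho\le3/2$, so DTA satisfies (9) with $\xi_K=\mathcal O((\ln K)^{-2})$. The exponent $2$ is thus optimal under Hypothesis 6.3. An improvement by a factor $(\ln K)^{o(1)}$ is not excluded.

**Proof sketch.** We encode a vector in each worker's distribution function, so that a fast team is one whose vectors have a long average. Among random sign vectors, the longest averages are close to scaled Boolean assignments. A small cost for each worker then measures the clauses that the assignment violates.

## A Tangent Allocation Selection Algorithm

In this section, $f$, $f^*$ and $\mu$ refer to the input laws. If some $\mu_i=0$, TAS gives all tasks to that worker, which is optimal. We assume from now on that all means are positive.

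Let $\ell^*=\min_a\max_ia_i\mu_i$. This is the $B$-th smallest of the numbers $j\mu_i$ with $i\in[n]$ and $j\in[B]$. By Lemma C.1, $\ell^*\le f^*\le b\ell^*$.

Let $m$ be the smallest power of two with $m^2\ge1100/\varepsilon$, and put $T=m^2$. Consider the partitions of $[0,T)$ obtained by repeated bisection that have at most $13m$ pieces, each of length at least $m^{-3}$. Let $\mathcal V$ be the set of nonincreasing functions that are constant on the pieces of such a partition and take values in $\{(l/m)^2:0\le l\le m\}$.

There are at most $4^{13m}$ bisection trees, and at most $2^{14m}$ monotone labelings of each. Thus $\mathcal V$ can be listed in time $2^{\mathcal O(m)}$.

> **Algorithm 3: TAS**
>
> For each scale $U=2^j\ell^*$ with $0\le j\le\lceil\log_2b\rceil$:
> 1. Divide all task times by $U$ and round them down to multiples of $1/(Bm^3)$. Below, $F_{i,j}$ refers to these rounded times.
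> 2. For each $v\in\mathcal V$, put $w=(1-v)^2$ and minimize over $a\in\mathcal A$
> $$\Psi_w(a)=\int_0^T(1-w+w\ln w)+\sum_{i=1}^n\Big[\int_0^Tw\ln\frac1{F_{i,a_i}}+\int_T^\infty(1-F_{i,a_i})\Big].$$
> Record the minimizer together with the certificate $U(\Psi_w(a)+m^{-3})$.
>
> Return the allocation with the smallest certificate.

### A.1 Approximating Monotone Functions

**Lemma A.1.** *Let $u:[0,\infty)\to[0,1]$ be nonincreasing with $\int u\le1$. Then some $v\in\mathcal V$ satisfies $v\ge u$ on $[0,T)$ and $\int_0^T(v-u)^2\le180/m^2$.*

*Proof.* Starting from $[0,T)$, bisect an interval $[s,s')$ whenever $(s'-s)(u(s)-u(s'))^2>m^{-3}$. All lengths are powers of two, so no piece becomes shorter than $m^{-3}$.

Let $n_j$ be the number of bisected intervals of length $2^j/m$, where $j\le3\log_2m$. Across each of them, $u$ drops by more than $h_j=2^{-j/2}/m$. The total drop is at most one, so $n_j\le m2^{j/2}$.

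On the $p$-th of these intervals from the right, $u\ge(p-1)h_j$. Hence $(2^j/m)h_j\binom{n_j}2\le1$, which gives $n_j\le1+\sqrt2\,m2^{-j/4}$.

Use the first bound for $j\le0$ and the second for $j>0$. The number of pieces is then at most
$$1+3.5m+3\log_2m+7.5m\le13m.$$

On each piece, let $\bar u$ be the value of $u$ at the left endpoint. The stopping rule gives $\int_0^T(\bar u-u)^2\le13/m^2$. Set $v=(\lceil m\sqrt{\bar u}\rceil/m)^2$, so that $v\in\mathcal V$ and $v\ge u$. Using $\sqrt{\bar u}\le\sqrt u+\sqrt{\bar u-u}$, we obtain

$$v-u\le\bar u-u+\frac{2\sqrt{\bar u}}m+\frac1{m^2}\le2(\bar u-u)+\frac{2\sqrt u}m+\frac2{m^2}.$$

Therefore $\int_0^T(v-u)^2\le12(13+1+1)/m^2$. ∎

### A.2 Proof of Proposition 4.1

**Certificates are upper bounds.** Fix $U$, and let $\tilde f$ be the expected duration for the scaled and rounded times. Then $\tilde f\le f/U\le\tilde f+m^{-3}$. Apply (2) on $[0,T)$ and the union bound $1-G_a\le\sum_i(1-F_{i,a_i})$ on $[T,\infty)$. This gives $\tilde f(a)\le\Psi_w(a)$, so every certificate is at least the true cost of its allocation.

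**Some certificate is small.** One of the scales satisfies $f^*\le U\le2f^*$. Let $a^*$ minimize $f$, and let $G=G_{a^*}$ at this scale. Then $\int(1-G)\le1$. Since $1-\sqrt G\le1-G$, Lemma A.1 applies to $u=1-\sqrt G$. The corresponding $w$ satisfies

$$w\le G,\qquad\int_0^T(\sqrt G-\sqrt w)^2\le180/m^2.$$

For $w=gx^2$ with $x\in[0,1]$, the bound $\ln x\le x-1$ shows that the slack in (2) is

$$g(2x^2\ln x+1-x^2)\le g(1-x)^2(1+2x)\le3(\sqrt g-\sqrt w)^2.$$

The total slack on $[0,T)$ is thus at most $540/m^2$.

For $t\ge T$, Markov's inequality gives $1-G(t)\le1/t\le1/2$. Hence

$$\sum_i(1-F_{i,a_i^*}(t))\le-\ln G(t)\le1-G(t)+t^{-2},$$

and the slack on $[T,\infty)$ is at most $1/m^2$. The smallest certificate is therefore at most

$$f^*+542\,U/m^2\le(1+1084/m^2)f^*\le(1+\varepsilon)f^*.$$

**Running time.** For each scale, rounding costs $\mathcal O(A)$. The grid on $[0,T)$ has $Bm^5$ cells, so direct convolution gives all $F_{i,j}$ there in $\mathcal O(nB^3m^{10})$ operations. The tail integral equals $j\tilde\mu_i-\int_0^T(1-F_{i,j})$, where $\tilde\mu_i$ is the rounded mean.

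For each $w$, the brackets in $\Psi_w$ are finite sums, and computing all of them costs $\mathcal O(nB^2m^5)$. Dynamic programming over the workers and the number of assigned tasks then minimizes $\Psi_w$ in $\mathcal O(nB^2)$ operations. Summing over $\mathcal V$ and the scales gives the claim. ∎

**Remark A.2.** The difference between $1084$ and $1100$ allows each $\Psi_w$ to be overestimated by $1/m^2$. The logarithms are therefore needed only to polynomial precision. The laws in (3) have rational masses, so all other numbers have polynomial length when the observations are binary fractions.

## B Proofs of Theorems 6.1, 4.2, 6.2 and 6.4

### B.1 Proof of Theorem 6.1

We may suppose that each worker reads its task times in order from an i.i.d. sequence. Let $\mathcal E_k$ be the event that the conclusion of Lemma C.2 holds with $r=r_k$ for every worker and every prefix whose length is a power of two not exceeding $Bk$. By a union bound,

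$$\mathbb P(\neg\mathcal E_k)\le7n\sqrt{Bk}\,(2nBk)^{-3}\le\frac1{Bk^2}.$$

Since $f\le B\|\mu\|_1$, the rounds in which $\mathcal E_k$ fails contribute at most $2\|\mu\|_1$ to the regret.

**One round.** On $\mathcal E_k$, if $K_{i,k}\ge1$, definition (3) gives

$$\sqrt{Q_i}-\frac{2r_k+1}{\sqrt{N_{i,k}}}\le\sqrt{\underline Q_{i,k}}\le\sqrt{Q_i}.$$

Hence $0\le Q_i-\underline Q_{i,k}\le5r_k\sqrt{Q_i/N_{i,k}}$. The deficit $d_{i,k}=\int(Q_i-\underline Q_{i,k})$ is therefore at most $\omega_i(5r_K/\sqrt{N_{i,k}})$. It is also at most $\mu_i$, even when $K_{i,k}=0$.

Lemma C.1 and Proposition 4.1 give

$$f(a_k)\le f(a_k;\underline\nu_k)+\sum_ia_{i,k}d_{i,k}\le(1+\varepsilon_k/4)f^*+\sum_ia_{i,k}d_{i,k}.$$

Fix $\gamma\in(0,1/2]$ and put $Y_k=\sum_ia_{i,k}(d_{i,k}-\gamma\mu_i/b)_+$. Since $\sum_ia_{i,k}\mu_i\le bf(a_k)$, we have $\sum_ia_{i,k}d_{i,k}\le Y_k+\gamma f(a_k)$. Rearranging yields

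$$f(a_k)-f^*\le(\varepsilon_k/2+2\gamma)f^*+2Y_k\quad\text{on }\mathcal E_k. \tag{10}$$

**Summing over tasks.** Suppose the $s$-th task of worker $i$ is run in round $k$, and $s>2B$. Then $K_{i,k}\ge s-B>s/2$, so $N_{i,k}>s/4$. Charging $\mu_i$ to each of the worker's first $2B$ tasks, we obtain

$$\sum_{k\le K}\mathbf 1_{\mathcal E_k}Y_k\le W_K(\gamma)-B\|\mu\|_1. \tag{11}$$

For $\gamma=\varepsilon_K/4$, the right side of (10) is at most $\varepsilon_kf^*+2Y_k$. Summing, and adding the rounds in which $\mathcal E_k$ fails, proves (5).

Now take $\gamma=\Delta/8$. For $k\le k_\Delta$, the right side of (10) is at most $f^*+2Y_k$. For $k>k_\Delta$, it is at most $\Delta f^*/2+2Y_k$. The left side is either zero or at least $\Delta f^*$, so in the latter rounds it is at most $4Y_k$. Together with (11), this proves (6).

**Bounding $W_K$.** By dominated convergence, there is $x_i>0$ with $\omega_i(x_i)\le\gamma\mu_i/b$. The terms of $W_K$ with $s\ge100r_K^2/x_i^2$ vanish, and each remaining term is at most $\mu_i$. Thus $W_K(\gamma)=\mathcal O(\ln K)$.

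Finally, (7) follows from $\omega_i(x)\le x\rho\mu_i$ and the following bound, valid for $p,q>0$:

$$\sum_{s\ge1}(p/\sqrt s-q)_+\le\int_0^\infty(p/\sqrt s-q)_+\,ds=p^2/q.\qquad∎$$

### B.2 Proof of Theorem 4.2

The default schedule has $k_\Delta\le2^{\sqrt{2c_0/\Delta}}$, so (6) gives (a).

Splitting the sum at $\sqrt K$ shows that $K^{-1}\sum_{k\le K}\varepsilon_k=\mathcal O(1/\ln^2K)$. Also, $r_K^2/\varepsilon_K=\mathcal O(\ln^3(2nBK))$. Now (5) and (7) give (b).

For (c), sorting a worker's samples whenever $N_{i,k}$ changes costs $\widetilde{\mathcal O}(BK)$ in total. The atoms of (3) can then be read from the sorted lists. TAS is called $\mathcal O(n\ln(2BK))$ times, each time with $\mathcal O(n\sqrt{BK})$ atoms and at cost $\widetilde{\mathcal O}(nB^3\sqrt K)$. All other work costs $\mathcal O(B)$ per round. ∎

### B.3 Proof of Theorem 6.2

Throughout, the instance is fixed and $K\to\infty$.

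**Lower bound.** Let $T_a$ count the rounds in which a consistent method plays $a$, and fix $\nu'\in\mathrm{Alt}(\nu)$. By Markov's inequality,

$$\mathbb P_\nu(T_{a^*}<K/2)+\mathbb P_{\nu'}(T_{a^*}\ge K/2)\le K^{-1+o(1)}.$$

By the Bretagnolle–Huber inequality and the chain rule (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1), the left side is at least $\frac12\exp\big(-\sum_a\mathbb E_\nu[T_a]\,\mathrm{KL}_a(\nu,\nu')\big)$. The term for $a^*$ in this sum is zero.

If the limit inferior in the theorem is finite, choose a subsequence attaining it along which $\mathbb E_\nu[T_a]/\ln K\to y_a$ for all $a\ne a^*$. The two bounds show that $y$ is feasible in (8), which proves the lower bound. Applying it to DTA gives $c^*(\nu)<\infty$.

**Preliminaries for the upper bound.** We have $|\mathcal M|=\exp(\mathcal O(\ln^3L))$. The enumerations thus take $K^{o(1)}$ operations, and the cutoff is inactive for large $K$.

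Let $p$ be the true quantized laws. By Lemma C.1, $f(a;p)\to f(a)$ for every $a$. By the same lemma, changing each law on the grid by at most $s$ in $\ell_1$ changes every cost by at most $Bds$.

Let $E$ be the event that $\|\hat p_i-p_i\|_1\le L^{-0.22}$ for all $i$. Hoeffding's inequality at each grid point gives $\mathbb P(\neg E)=o(1/L)$.

**Wrong commitments are rare.** If $\hat a$ is suboptimal for $\nu$ and $K$ is large, then $[p]\in\mathcal M'$. Condition on step 1. By (4), the likelihood ratio of $\hat p$ to $[p]$ in step 2 has expectation at most $(1-L^{-3})^{-\mathcal O(L^{1.1})}\le2$.

A wrong commitment therefore has probability at most $2/K$ and contributes $\mathcal O(1)$ regret. Together with Theorem 4.2(a), this gives regret $\mathcal O(L^{1.1})$ on every instance, which proves consistency.

**The test usually succeeds.** Suppose $E$ holds and step 2 is feasible. Worker $i$ then provides $N_i=\mathcal O(L^{1.1})$ new samples, with empirical law $\tilde p_i$. For all $q\in\mathcal M'$ simultaneously, the log-likelihood ratio is at least

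$$L+L^{0.9}-4\ln L\sum_iN_i\|\tilde p_i-\hat p_i\|_1 .$$

Given step 1, we have $\mathbb E[N_i\|\tilde p_i-p_i\|_1]\le\sqrt{N_i(d^2+1)}$. The subtracted term thus has expectation $\mathcal O(L^{0.88}\ln L)=o(L^{0.9})$. By Markov's inequality, the test succeeds with probability $1-o(1)$.

**A cheap plan is feasible.** Now let $a^*$ be unique, with support $S$. On $E$ and for large $K$, we have $\hat a=a^*$, and each estimated gap is $1+o(1)$ times the true one. Fix $\delta>0$ and a vector $y$ feasible in (8). We claim that the plan

$$x_{a^*}=\lfloor L^{1.1}\rfloor,\qquad x_a=\lceil(1+\delta)(y_a+\delta)L\rceil\quad(a\ne a^*)$$

is feasible on $E$ for all large $K$.

Suppose not. Along a sequence of horizons, there are then estimates $\hat p$ satisfying $E$, violated constraints $q\in\mathcal M'$, and a fixed $a'\neq a^*$ with $f(a';q)<f(a^*;q)$.

For $i\in S$, the violation gives $\mathrm{KL}(\hat p_i,q_i)=\mathcal O(L^{-0.1})$. By Pinsker's inequality, $\|q_i-\hat p_i\|_1=\mathcal O(L^{-0.05})$. Hence $q_i\to\nu_i$ weakly for $i\in S$, and $f(a^*;q)\to f^*$.

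Pass to a subsequence along which every $q_i$ converges weakly to a law $\nu_i'$ on the compact space $[0,\infty]$. We also have $\hat p_i\to\nu_i$ weakly. Relative entropy is jointly lower semicontinuous, and $f(a';\cdot)$ is lower semicontinuous. Therefore

$$f(a';\nu')\le f^*,\qquad\sum_{a\ne a^*}(y_a+\delta)\mathrm{KL}_a(\nu,\nu')\le\frac1{1+\delta}. \tag{12}$$

In particular, all the divergences are finite, so $\nu_i\ll\nu_i'$. Reset $\nu_i'=\nu_i$ wherever $a_i'=0$. Then (12) still holds, and $\nu'$ satisfies Assumption 3.1.

Let $\nu^0$ agree with $\nu$ on $S$ and give time zero to all other workers. Clearly $f(a';\nu^0)\le f(a';\nu')$. If equality held, the workers outside $S$ would almost surely not affect the duration of $a'$ under $\nu'$. By absolute continuity, the same would be true under $\nu$. This would give $f(a')=f(a';\nu^0)\le f^*$, contradicting uniqueness. The inequality is therefore strict.

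For $s\in(0,1)$, put $\nu_i''=(1-s)\nu_i'+s\nu_i^0$. This replaces each task time outside $S$ by zero with probability $s$, so

$$f(a';\nu'')\le f(a';\nu')-s^B\big(f(a';\nu')-f(a';\nu^0)\big)<f^*.$$

Moreover, $\mathrm{KL}(\nu_i,\nu_i'')\le\mathrm{KL}(\nu_i,\nu_i')-\ln(1-s)$. Thus $\nu''\in\mathrm{Alt}(\nu)$, and for small $s$, (12) contradicts the feasibility of $y$. This proves the claim.

**Conclusion.** Let $\delta\to0$ and optimize over $y$. On $E$, step 2 then has regret at most $(c^*(\nu)+o(1))L$. Step 1, the event $\neg E$ in step 2, and wrong commitments together contribute $o(L)$. DTA is started with probability $o(1)$, so it also contributes $o(L)$. ∎

### B.4 Proof of Theorem 6.4

Both parts reduce from a vector selection problem. Its input consists of vectors $z^1,\dots,z^n\in[-1,1]^N$, costs $g_i\in[-N,N]$, and a size $B\le n$. For a set $S$ of $B$ indices, write $u_S$ and $\bar g_S$ for the averages of $z^i$ and $g_i$ over $S$, and put

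$$\Phi(S)=\|u_S\|_2^2-\bar g_S.$$

The goal is to distinguish $\max\Phi\ge\phi+\Gamma$ from $\max\Phi\le\phi$.

**Lemma B.1.** *Let $M=2N+1$, $0<\beta\le1/M$ and $\Gamma\ge2\beta^2M^2$. In polynomial time, one can construct $n$ laws on $[2,3]$ whose atoms and masses have $\mathcal O(\ln(BM/\beta))$ bits, with the following property. If $\max\Phi\ge\phi+\Gamma$, then every allocation other than an indicator $\mathbf 1_S$ with $\Phi(S)>\phi$ costs at least $f^*+\Gamma'$, where $\Gamma'=\beta^2\Gamma/(50M)$.*

*Proof.* Put $p_i=(z^i,-z^i,-\beta g_i)\in[-1,1]^M$ and $H_l=3(M+1-l)/M$. Divide $[2,3)$ into consecutive cells of lengths $\Lambda e^{H_l}$ for $l=1,\dots,M$. The normalizing constant satisfies $\Lambda\ge e^{-3}/M$.

Let the distribution function of worker $i$ be $0$ below $2$, be $1$ from $3$ onwards, and equal

$$\exp\big((\beta p_{i,l}-H_l)/B\big)$$

on cell $l$. The exponents are negative and increase by at least $1/(MB)$ from one cell to the next, so this is a valid distribution function.

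Multiplying the distribution functions of the workers in $S$ gives

$$f(\mathbf 1_S)=3-\Lambda\Big[\sum_{j=1}^N2\cosh(\beta u_{S,j})+e^{-\beta^2\bar g_S}\Big].$$

For $|y|\le1$, we have $0\le2\cosh y-2-y^2\le y^4$ and $0\le e^y-1-y\le y^2$. Hence

$$f(\mathbf 1_S)=3-\Lambda M-\Lambda\beta^2(\Phi(S)+R_S),\qquad0\le R_S\le\beta^2M^2\le\Gamma/2.$$

A set with $\Phi(S)\le\phi$ therefore costs at least $\beta^2\Gamma/(2e^3M)$ more than the optimum. An allocation that gives some worker two tasks costs at least $4\ge f^*+1$.

Finally, round the atoms and the values of the distribution functions to $\mathcal O(\ln(BM/\beta))$ bits. With enough bits, monotonicity is preserved, and by Lemma C.1 the constant $2e^3$ weakens to at most $50$. ∎

**Using the learner.** Simulate the learner on these laws for $K$ rounds. Accept if it ever plays some $\mathbf 1_S$ with $\Phi(S)>\phi$. This never accepts when $\max\Phi\le\phi$. When $\max\Phi\ge\phi+\Gamma$, rejection forces an excess cost of at least $\Gamma'$ in every round. By (9) and $f^*\le3$,

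$$\mathbb P(\text{reject})\le\frac{3\xi_K+c(nB)^cK^{-1/c}}{\Gamma'}. \tag{13}$$

**Proof of (i).** Given a graph with $n$ vertices and $N$ edges, let $z^i$ be the edge incidence vector of vertex $i$, and let $g_i=\deg(i)/B$. Then $\Phi(S)$ equals $2/B^2$ times the number of edges inside $S$.

Deciding whether there is a clique of size $B$ is thus an instance of the selection problem with $\Gamma=2/B^2$. Take $\beta=1/(MB)$. A polynomially large $K$ makes (13) at most $1/3$, so Clique is in BPP.

**Proof of (ii).** We use the nearly linear PCP theorem of Dinur (2007), followed by the degree reduction of Papadimitriou and Yannakakis (1991), in the following form.

> There are constants $\delta\in(0,1]$ and $D\ge1$, and a polynomial-time map from 3-CNF formulas of length $s$ to 3-CNF formulas with $N$ variables, where $s\le N\le s\,\mathrm{polylog}\,s$ and each variable occurs in at most $D$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least $\delta N$ clauses of the output.

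Fix $\zeta\in(0,1/30]$ with $(1-2\zeta)(2+\theta)>2+8\zeta$. Let $\tau\le1/2$ be a power of two with $\tau=\Theta(N^{-\zeta})$, and set

$$\kappa=\delta\tau^3/D,\qquad\lambda=\kappa\tau^2/2,\qquad\sigma=\kappa^2\tau^2/4=\Theta(N^{-8\zeta}).$$

Let $V$ be the multilinear polynomial that counts violated clauses on $\{\pm1\}^N$. Each clause contributes a product of at most three factors $(1\pm x_j)/2$. Define $h(z)=\tau^3V(z/\tau)/D$. On $[-1,1]^N$, we have $|h|\le N$ and $|\partial_jh|\le1/2$. In particular, flipping one sign changes $h$ by at most $1$.

Let $P_u$ be the product law on $\{\pm1\}^N$ with mean $u$. By multilinearity, $\mathbb E_{P_u}h=h(u)$. Define also

$$I(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.$$

Take $B=2N$ and an integer $n$ with $N^{2/3}\le\ln n-NI(\tau)\le2N^{2/3}$. Draw $z^1,\dots,z^n$ independently and uniformly from $\{\pm1\}^N$, and put $g_i=\lambda h(z^i)$.

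**Lemma B.2.** *With probability $1-o(1)$, the following holds. If the formula is satisfiable, then $\max\Phi\ge\tau^2N-4\sqrt N$. Otherwise, $\max\Phi\le(\tau^2-\sigma)N+4N^{2/3}$.*

*Proof.* We use McDiarmid's inequality. If each of $J$ independent inputs changes a function by at most $a$, a one-sided deviation $t$ from its mean has probability at most $\exp(-2t^2/(Ja^2))$.

*Satisfiable case.* Let $x$ be a satisfying assignment, so that $h(\tau x)=0$. Call $z$ good if

$$|\langle x,z\rangle-\tau N|\le2\sqrt N\quad\text{and}\quad h(z)\le2\sqrt N.$$

By the inequalities of Chebyshev and McDiarmid, the good points have $P_{\tau x}$-probability at least $3/4-e^{-8}>1/2$. Each good point satisfies

$$\ln\big(2^NP_{\tau x}(z)\big)=NI(\tau)+\operatorname{artanh}(\tau)\big(\langle x,z\rangle-\tau N\big)\le NI(\tau)+2\sqrt N.$$

The number of good samples is therefore binomial with mean at least $\frac12\exp(N^{2/3}-2\sqrt N)$. With probability $1-o(1)$, there is a set $S$ of $B$ good samples. For this set,

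$$\|u_S\|_2^2\ge2\tau\langle x,u_S\rangle-\tau^2N\ge\tau^2N-2\sqrt N,\qquad\bar g_S\le2\sqrt N.$$

*Unsatisfiable case.* Let $\bar h_S$ be the average of $h(z^i)$ over $S$, and put $e_S=(h(u_S)-\bar h_S)_+/N$. We first show that, with probability $1-o(1)$, every $S$ satisfies

$$\sum_jI(u_{S,j})+2Ne_S^2\le\ln n. \tag{14}$$

Fix $S$ and a possible value $u$ of $u_S$. Each outcome with average $u$ has uniform probability exactly $\exp(-B\sum_jI(u_j))$ times its probability under $P_u^{\otimes B}$. Under the latter law, McDiarmid's inequality gives

$$\mathbb P\big(h(u)-\bar h_S>Nt\big)\le\exp(-2BNt^2)\qquad(t\ge0).$$

Hence the probability that $u_S=u$ and (14) fails is at most $n^{-B}$. There are at most $n^B/B!$ sets and $(B+1)^N$ values of $u$. The total failure probability is at most $(2N+1)^N/(2N)!=o(1)$.

Now assume (14), and fix $S$. Write $u=u_S$, let $x\in\{\pm1\}^N$ be a sign vector of $u$, and put $d_S=\|u-\tau x\|_1/N$.

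As a function of $t^2$, the series $I(t)$ has second derivative at least $1/6$, and its derivative at $\tau^2$ is some $A\in[1/2,1]$. Since $(t^2-\tau^2)^2\ge\tau^2(|t|-\tau)^2$, the Cauchy–Schwarz inequality gives

$$\sum_jI(u_j)\ge NI(\tau)+A(\|u\|_2^2-\tau^2N)+N\tau^2d_S^2/12.$$

Combining this with (14), we get

$$\|u\|_2^2\le\tau^2N+4N^{2/3}-N\big(\tau^2d_S^2/12+2e_S^2\big).$$

On the other hand, $h(\tau x)\ge\kappa N$, so $\bar h_S\ge N(\kappa-d_S/2-e_S)$. It follows that

$$\frac{\Phi(S)-\tau^2N-4N^{2/3}}N\le-\lambda\kappa+\Big(\frac{\lambda d_S}2-\frac{\tau^2d_S^2}{12}\Big)+\big(\lambda e_S-2e_S^2\big).$$

The two brackets are at most $3\lambda^2/(4\tau^2)$ and $\lambda^2/8$. The right side is thus at most $-\lambda\kappa+\lambda^2/\tau^2=-\sigma$. ∎

To finish, note that $N^{2/3}=o(\sigma N)$. Lemma B.2 therefore yields an instance of the selection problem with $\phi=(\tau^2-3\sigma/4)N$ and $\Gamma=\sigma N/2$. Lemma B.1 with $\beta=1/M$ gives $\Gamma'=\Theta(N^{-2-8\zeta})$.

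Take $K=(nB)^{c(c+1)}$, so that $\ln K=\Theta(N^{1-2\zeta})$. The numerator in (13) is then

$$\mathcal O\big(N^{-(1-2\zeta)(2+\theta)}\big)+\frac c{nB}=o(\Gamma').$$

We have decided satisfiability with error $o(1)$ in time $2^{\mathcal O(N^{1-2\zeta})}\le2^{\mathcal O(s^{1-\zeta})}$. This contradicts Hypothesis 6.3. ∎

## C Technical Lemmas

Both lemmas are standard, and we include their short proofs.

**Lemma C.1.** *For every $a\in\mathcal A$,*

$$\max_ia_i\mu_i\le f(a;\nu)\le\sum_ia_i\mu_i\le b\max_ia_i\mu_i.$$

*If $\nu$ and $\nu'$ have finite means and tail functions $Q_i$ and $Q_i'$, then*

$$|f(a;\nu)-f(a;\nu')|\le\sum_ia_i\int_0^\infty|Q_i-Q_i'|.$$

*If $Q_i'\le Q_i$ for all $i$, then $f(a;\nu')\le f(a;\nu)$.*

*Proof.* A maximum of nonnegative terms lies between each term and their sum, and at most $b$ of the $a_i$ are nonzero. This gives the first display.

For the other claims, generate each task time under both laws from one uniform variable, using quantile functions. The two versions differ by $\int|Q_i-Q_i'|$ in expected absolute value, and they are ordered when the tails are. The duration is nondecreasing and $1$-Lipschitz in each task time. ∎

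The next lemma is a uniform version of the binomial inequality of Okamoto (1959).

**Lemma C.2.** *Let $Z(t)$ count the values above $t$ among $N$ i.i.d. nonnegative samples with tail function $Q$. For $r\ge1$, with probability at least $1-2\sqrt N e^{-(r-1)^2}$,*

$$\big|\sqrt{Z(t)}-\sqrt{NQ(t)}\big|\le r\quad\text{for all }t\ge0.$$

*Proof.* By the quantile representation, we may write $Z(t)=Y(Q(t))$, where $Y(p)$ counts the values below $p$ among $N$ independent uniform variables.

Fix $p>0$ and $z>0$, and put $\lambda=Np$ and $e^\vartheta=\sqrt{z/\lambda}$. Chernoff's method bounds $\mathbb P(Y(p)\ge z)$ for $z\ge\lambda$, and $\mathbb P(Y(p)\le z)$ for $z\le\lambda$, by

$$\exp\big(\lambda(e^\vartheta-1)-\vartheta z\big)\le\exp\big(-(\sqrt z-\sqrt\lambda)^2\big).$$

Here we used $\vartheta\ge1-e^{-\vartheta}$. Thus $|\sqrt{Y(p)}-\sqrt{Np}|>r-1$ has probability at most $2e^{-(r-1)^2}$.

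Take a union bound over $p=j^2/N$ with $1\le j<\sqrt N$. The deviation is zero at $p=0$ and $p=1$. Between consecutive points of this grid, $Y$ is monotone and $\sqrt{Np}$ changes by at most $1$, which gives the claim. ∎
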